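# Long-Run Influence: Removing the Staleness Floor from the Convergence Guarantee of FedRAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedRAW is an asynchronous federated method that averages a deduplicated buffer of stale client models with rarity weights. Its published guarantee contains an error floor proportional to the squared maximum staleness. We remove this floor without changing the aggregation rule. The earlier analysis weights each client by its share of a single aggregation, whereas the iterates follow the share that survives all later aggregations. For the objective defined by this *long-run influence*, we prove convergence under every stationary arrival process, with no bound on staleness or drift. For the earlier objective a floor is unavoidable, and it can approach the trivial gradient bound. Under independent arrivals we also drop bounded gradients and prove the rate $O(\sqrt{(\sigma_\ell^2/Q+\zeta^2)/T})$, whose noise term is minimax optimal. When the buffer is small relative to the fastest client's inter-arrival time, the leading constant depends only on the ratio of the scores. Finally, suitable fixed scores realize any positive weighting of the clients.

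**Impact Statement.** Aggregation weights are often read as a measure of how well a client is represented. When the server averages stale models, this reading can be far from the truth. We identify the weighting that training follows and show that the server can control it.

## I. Introduction

An asynchronous federated server updates its model whenever a client reports, so clients that report rarely can lose influence. Bajpai, Saxena, Lalanda and Vega [1] proposed FedRAW to protect those that hold rare labels. The server stores the latest models of $K$ distinct clients and averages them with weights $w_i$ proportional to fixed rarity scores $S_i$.

The main theorem of [1] concerns $\bar F=\sum_i\pi_iF_i$, where $F_i$ is the loss of client $i$ and $\pi_i$ is its expected weight in one aggregation. It assumes stationary participation, $\|\nabla F_i\|^2\le G$, staleness at most $\tau_{\max}$, and a bound on the drift of the iterates. For $T$ events and a fixed number of local steps, it gives

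$$\frac1T\sum_{t<T}\mathbb E\|\nabla\bar F(\theta^t)\|^2\le O(T^{-1/2})+O(\sigma^2\tau_{\max}^2),\qquad \sigma^2\ge G. \tag{1}$$

The last term is described there as irreducible. Since $\|\nabla\bar F\|^2\le G$ everywhere, (1) leaves convergence open.

This raises the question we study: *does FedRAW converge, and if so, to which objective and how fast?* The difficulty is that each global model becomes the starting point of another job. An update therefore keeps acting after it leaves the buffer, and its total effect depends on who inherits it.

Our contributions are as follows.

- **Convergence without a floor.** We identify the objective $F_\nu$ that FedRAW follows and prove convergence for every stationary schedule and every $K\ge2$ (Theorem 1). The change of objective is necessary (Proposition 4).
- **A rate with an optimal noise term.** Under independent arrivals we prove a finite-time bound that allows unbounded gradients and staleness (Theorem 2). For small buffers its leading term is independent of $K$, the number of clients and their speeds.
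- **Control of the objective.** We give $\nu$ explicitly for small buffers (Proposition 2). For every $K\ge2$, some fixed scores make $\nu$ equal to any positive target (Proposition 3).

## II. Related Work

### A. Buffered and Model-Averaging Asynchronous FL

FedBuff [2] adds buffered model differences to the current model, so each update enters with a known coefficient. FedAsync [3] and FedFa [4] average stale models. FedFa states a floor-free bound for equal weights, assuming bounded gradients and staleness. Guarantees without bounded staleness are known for other algorithms [5], [6]. These analyses do not cover a deduplicated buffer with self-normalized scores.

### B. Objective Bias

Unequal participation and normalized weights are known to change the objective of synchronous training [7]. For asynchronous SGD, Koloskova et al. [8] confine delays to lower-order terms under uniform client sampling. Mahran et al. [9] identify and correct a frequency-weighted objective on cyclic schedules, with an optimal leading term. Both works apply gradients to the current model. In FedRAW the coefficient of an update is itself unknown and depends on all future arrivals.

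### C. Products of Stochastic Matrices

Limiting coefficients and the associated virtual iterate go back to Tsitsiklis et al. [10]. Consensus over stationary sequences is studied in [11]. Morral et al. [12] show that row-stochastic mixing reweights the objective. Their results are asymptotic and assume bounded iterates and a one-step contraction.

We use the absolute probabilities and quadratic comparison function of [13], the Poisson-equation method [14], and the idea of path coupling [15]. What we add is a proof that FedRAW's buffer always mixes, together with estimates that are uniform in the size of the system.

**Table I. Guarantees for FedRAW.**

| Result | Arrivals | Staleness and drift bounds | Gradient bound | Objective | Error |
|---|---|---|---|---|---|
| [1] | stationary | assumed | assumed | $\bar F$ | floor $O(\sigma^2\tau_{\max}^2)$ |
| Theorem 1 | stationary | none | assumed | $F_\nu$ | tends to $0$ |
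| Theorem 2 | independent | none | none | $F_\nu$ | $O(T^{-1/2})$ |

## III. FedRAW as a Product of Stochastic Matrices

### A. Deduplicated Buffer

There are $m$ clients with scores $S_i>0$. A buffer $B$ is a list of $K$ distinct clients, newest first, where $2\le K\le m$. Let $B^i$ be the list after client $i$ arrives. If $i\in B$, its entry is replaced in place and $B^i=B$. Otherwise the arrival is a *miss*: $i$ is put first and the last client is dropped.

Set $w_k(B)=S_k/\sum_{j\in B}S_j$ for $k\in B$, and $w_k(B)=0$ otherwise.

### B. Aggregation and Local Training

Let $y_k$ be the buffered model of client $k$. Let $x_k$ be its *pending* model, the one it will report next. At event $t\ge1$, client $i=i_t$ arrives and

$$B_t=B_{t-1}^{\,i},\qquad y_i\leftarrow x_i,\qquad \theta^t=\sum_{k\in B_t}w_k(B_t)y_k,\qquad x_i\leftarrow\theta^t-\Delta_t .$$

Here $\Delta_t=\sum_{q<Q}\eta_q\,g_i(\theta^{t,q})$ is the result of $Q$ local SGD steps from $\theta^{t,0}=\theta^t$. Write $\alpha=\sum_q\eta_q$ and $\beta=\sum_q\eta_q^2$.

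Thus a client restarts as soon as it reports, in agreement with the arrival model of [1, Sec. IV-A]. We start from a full buffer, with every $x_k$ and $y_k$ equal to $\theta^0$.

Stack the $m+K$ stored models into $X_t$, pending models first. Then

$$X_t=A_tX_{t-1}-\mathbf e_{i_t}\Delta_t, \tag{2}$$

where $A_t$ is row-stochastic and depends only on the schedule. Row $i_t$ contains the aggregation weights, and every other row copies one model. Put $A_{t:s}=A_t\cdots A_{s+1}$ and $A_{t:t}=I$.

## IV. Analysis

We consider two arrival models.

- *Stationary arrivals.* The process $(i_t,B_t)_{t\in\mathbb Z}$ is stationary, and almost surely every client arrives infinitely often. Any eviction rule with $i_t\in B_t\subseteq B_{t-1}\cup\{i_t\}$ is allowed here.
- *Independent arrivals.* The $i_t$ are independent with $\Pr[i_t=i]=p_i>0$, as for exponential job times. The initial buffer is arbitrary. Influences refer to the stationary buffer chain on the communicating class of $B_0$.

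### A. Long-Run Influence

Let $\mathcal I$ be the invariant $\sigma$-field of the schedule. It is trivial when the schedule is ergodic.

**Proposition 1 (Long-run influence).** *Under stationary arrivals, almost surely all rows of $A_{n:t}$ converge as $n\to\infty$ to one probability vector $\ell_t$. Put $\phi_t=\ell_t(i_t)$ and $\Lambda=\mathbb E[\phi_0\mid\mathcal I]$. Then $\Lambda>0$, and*

$$\nu_j:=\frac{\mathbb E[\phi_0\mathbf 1\{i_0=j\}\mid\mathcal I]}{\Lambda}=\frac{\mathbb E[\phi_0\,w_j(B_0)\mid\mathcal I]}{\Lambda}. \tag{3}$$

The number $\phi_t$ is the fraction of $\Delta_t$ that survives in the distant future. While $\pi_j=\mathbb E\,w_j(B_0)$ counts all aggregations equally, (3) counts each by how much of it survives. Define

$$F_\nu=\sum_i\nu_iF_i,\qquad F^\star=F_\nu(\theta^0)-\inf F_\nu .$$

### B. Effect of the Rarity Scores

Under independent arrivals, put $\bar p=\max_ip_i$ and $\delta=K\bar p$. Let $R\ge\max_iS_i/\min_iS_i$. The *small-buffer regime* is $\delta\le\delta_R$, where $\delta_R>0$ depends only on $R$ and is fixed in the proofs. This regime allows clients to be arbitrarily slow.

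**Proposition 2 (Explicit influence).** *In the small-buffer regime, with constants depending only on $R$,*

$$\nu_k=(1+O(\delta))\frac{p_kS_k}{\sum_jp_jS_j},\qquad |\pi_k-\nu_k|\le C(\delta+1/K)\,p_k .$$

For intuition, a client's own report always takes part in the average from which it restarts. This resembles iterated importance resampling, where retaining the current sample removes the bias of self-normalization [16].

**Proposition 3 (Every target is attainable).** *Under independent arrivals, for every $p$, every $K\ge2$ and every positive probability vector $\nu^\circ$, there are fixed scores with $\nu=\nu^\circ$.*

In contrast, $\pi_i\le\Pr[i\in B_0]$ for all scores. Buffer presence limits per-event influence, but it does not limit long-run influence.

### C. Convergence under Stationary Arrivals

*Assumptions.* From now on, each $F_i$ is $L$-smooth and bounded below. Stochastic gradients are unbiased with variance at most $\sigma_\ell^2$. Mini-batches are independent of each other and of the schedule.

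**Theorem 1 (Convergence without a floor).** *Assume stationary arrivals and $\|\nabla F_i\|^2\le G$. Choose the steps as functions of $T$ so that $\alpha\to0$ and $\alpha T\to\infty$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_\nu(\theta^t)\|^2\longrightarrow0 .$$

This covers the steps $\eta_q\propto1/\sqrt{TQ}$ of [1]. It also determines the left side of (1):

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\bar F(\theta^t)\|^2=\frac1T\sum_{t<T}\mathbb E\Big\|\sum_i(\pi_i-\nu_i)\nabla F_i(\theta^t)\Big\|^2+o(1).$$

The floor for $\bar F$ is therefore zero for identical losses. It is also zero when $K=m$, since (3) then gives $\nu=\pi$. In general it can be almost as large as possible.

**Proposition 4 (The objective must change).** *For each $n\ge5$ there is a noiseless convex instance with stationary arrivals, bounded staleness and the rarity scores of [1] such that, in the setting of Theorem 1,*

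$$\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla\bar F(\theta^t)\|^2\ge(1-4/n)^2G .$$

*Proof.* Take $n$ rare clients, each holding only a label of its own, and $n^2$ common clients holding one shared label. The inverse-coverage scores of [1] are $1$ and $n^{-2}$. Let $K=2$. Clients arrive cyclically with a uniform random phase, and no two rare clients are adjacent.

With cyclic indices, (3) reads

$$\nu_j=\nu_j\frac{S_j}{S_j+S_{j-1}}+\nu_{j+1}\frac{S_j}{S_{j+1}+S_j}.$$

Hence $\nu_j\propto1+S_j/S_{j-1}$, and the common clients have total $\nu$-mass $\epsilon\le2/n$. In contrast, it is the rare clients whose total $\pi$-mass is at most $2n/m\le2/n$.

Let $\operatorname{clip}$ be the projection onto $[-1,1]$. On the real line, take $F_i'(\theta)=\sqrt G\operatorname{clip}(\theta)$ for rare clients and $F_i'(\theta)=\sqrt G\operatorname{clip}(\theta-2)$ for common clients. Then $F_\nu'$ is bounded away from zero outside each neighborhood of $\theta^*=\epsilon/(1-\epsilon)\in(0,1)$. By Theorem 1, the iterate at a uniformly random time tends to $\theta^*$ in probability. Finally, $|\bar F'(\theta^*)|\ge(1-4/n)\sqrt G$. ∎

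### D. Convergence Rate under Independent Arrivals

We now replace bounded gradients by the weaker condition

$$\sum_ip_i\Big\|\nabla F_i(\theta)-\sum_jp_j\nabla F_j(\theta)\Big\|^2\le\zeta^2\quad\text{for all }\theta. \tag{4}$$

Let $\bar\tau=\frac1m\sum_i1/p_i$ be the mean job length in events, averaged over clients. Put

$$H=\bar\tau/m\ge1,\qquad \Sigma^2=\frac{\beta}{\alpha^2}\sigma_\ell^2+\zeta^2 .$$

Equal speeds give $H=1$, and equal local steps give $\Sigma^2=\sigma_\ell^2/Q+\zeta^2$.

**Theorem 2 (Rate of FedRAW).** *Assume independent arrivals and (4). There are $c,C>0$, depending only on $(p,S,K)$, such that for $T\ge K^2$ and $\alpha\le c/(LH)$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_\nu(\theta^t)\|^2\le C\Big(\frac{mF^\star}{\alpha T}+\frac{L\alpha\Sigma^2}{m}+L^2\alpha^2H\Sigma^2\Big). \tag{5}$$

*In the small-buffer regime, $c$ and $C$ depend only on $R$.*

Take $\alpha$ to be the smallest of $c/(LH)$, $m\sqrt{F^\star/(L\Sigma^2T)}$ and $(mF^\star/(L^2H\Sigma^2T))^{1/3}$. The bound becomes

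$$C\left[\sqrt{\frac{LF^\star\Sigma^2}{T}}+(m\bar\tau)^{1/3}\Big(\frac{LF^\star\Sigma}{T}\Big)^{2/3}+\frac{LF^\star\bar\tau}{T}\right]. \tag{6}$$

**Remarks.**

*(i) Optimality.* By [17, Thm. 3], for $\epsilon\le c\sqrt{LF^\star}$, every randomized algorithm needs $\Omega(LF^\star\sigma_\ell^2\epsilon^{-4})$ stochastic gradients to reach $\mathbb E\|\nabla F\|\le\epsilon$ on some high-dimensional $L$-smooth instance with gap at most $F^\star$. Give this instance to every client. Since $T$ events use at most $TQ$ gradients, every method has worst-case squared error

$$\Omega\Big(\min\Big\{LF^\star,\sqrt{LF^\star\sigma_\ell^2/(TQ)}\Big\}\Big).$$

The noise part of the leading term of (6) matches this bound.

*(ii) The objective of [1].* In the small-buffer regime, Proposition 2 gives $\|\nabla\bar F-\nabla F_\nu\|\le C(\delta+1/K)\zeta$. So (5) also bounds the left side of (1), after adding $C(\delta+1/K)^2\zeta^2$. This floor involves neither $\tau_{\max}$, nor the noise, nor a gradient bound.

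*(iii) Prescribed objectives.* By Proposition 3, suitable fixed scores give the rate $O(T^{-1/2})$ with no floor for the unweighted loss $\frac1m\sum_iF_i$. The same holds for the objective $\bar F$ defined by the original scores.

## V. Limitation

Theorem 1 gives no rate, and Theorem 2 requires independent arrivals. The constants are shown to be uniform only in the small-buffer regime, and their dependence on $R$ is not optimized. We claim optimality only for the noise term. Proposition 3 is an existence result, and its scores depend on $p$. We report no experiments.

Some condition on restarts is needed in place of the drift assumption of [1]. Take four cyclic clients and $K=2$. Let clients 1 and 2 always start from the average over buffer $\{1,2\}$, and clients 3 and 4 from the average over $\{3,4\}$. The two pairs then never exchange information. Nothing is exchanged when $K=1$ either.

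## VI. Conclusion

FedRAW converges for the objective given by long-run influence. The error that remains for $\bar F$ measures the difference between two weightings of the clients. Under independent arrivals, the noise term of the rate is optimal and the scores can select any positive weighting. Uniform constants for large buffers remain open.

# Supplementary Material

## S-I. Stationary Arrivals

We may assume ergodicity by conditioning on $\mathcal I$. The general case of Theorem 1 then follows by bounded convergence.

### A. Proof of Proposition 1

Let $\kappa(A)$ be the largest total-variation distance between two rows of a stochastic matrix $A$. This coefficient is submultiplicative.

*The buffer mixes.* Fix a schedule. Draw an edge $i\to j$ if $i_t=i$ and $j\in B_t$ for infinitely many $t>0$. Call a set of clients closed if no edge leaves it.

Suppose $\mathcal C_1,\mathcal C_2$ are disjoint nonempty closed sets. Eventually each arrival from $\mathcal C_l$ leaves a buffer contained in $\mathcal C_l$. Take a late arrival from $\mathcal C_1$ and the next arrival from $\mathcal C_2$. The latter leaves a buffer with exactly one member of $\mathcal C_2$, which contradicts $K\ge2$. So there is a unique minimal nonempty closed set, and any client $j_0$ in it is reachable from all clients.

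Call a model stored at time $n$ *marked* if its row of $A_{n:0}$ is positive in the column of $x_{j_0}$. Once $x_j$ is marked it stays marked, because an arriving client has positive weight. From the next arrival of $j$ on, its buffer entries are marked too. Then $x_i$ eventually becomes marked for each edge $i\to j$. Thus all stored models are eventually marked, and $\kappa(A_{n:0})<1$ for some $n$.

Consequently there are deterministic $n$ and $\epsilon>0$ with $\Pr[\kappa(A_{n:0})\le1-\epsilon]>0$. By the ergodic theorem, disjoint windows of this kind have positive density in both time directions. So $\kappa(A_{t:s})$ decays exponentially, almost surely, as $t\to\infty$ or $s\to-\infty$. The convex hulls of the rows of $A_{n:t}$ are nested in $n$. Hence $\ell_t$ exists, and

$$\ell_{t-1}^\top=\ell_t^\top A_t,\qquad \Gamma_t:=\sum_{s\le t}\kappa(A_{t:s})<\infty\quad\text{a.s.} \tag{7}$$

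*Positivity.* Some coordinate has positive $\ell_0$-mass. Following its copies backwards leads to coordinate $i_s$ at some time $s\le0$, and (7) gives $\phi_s>0$. By stationarity, $\Lambda>0$.

*Balance.* Let $M_t(j)$ be the total $\ell_t$-mass of the models of client $j$. By (7),

$$M_{t-1}(j)=M_t(j)-\phi_t\mathbf 1\{i_t=j\}+\phi_tw_j(B_t).$$

Taking expectations gives (3). ∎

### B. Proof of Theorem 1

Write $F=F_\nu$ and $\sigma_0^2=\sigma_\ell^2+G$. Condition on the schedule, and measure distances in conditional root mean square. Each $\Delta_t$, and each of its partial sums, has size at most $\alpha\sigma_0$.

By (2) and (7), the iterate $z_t=\ell_t^\top X_t$ satisfies $z_t=z_{t-1}-\phi_t\Delta_t$, and

$$\theta^t-z_{t-1}=-\sum_{s=1}^{t-1}\big[(\mathbf e_{i_t}-\ell_t)^\top A_{t:s}\mathbf e_{i_s}\big]\Delta_s .$$

The bracket is at most $\kappa(A_{t:s})$ in absolute value. So every $\theta^{t,q}$ is within $\alpha\sigma_0\Gamma_t$ of $z_{t-1}$.

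Fix $n$ and a block $s<t\le s+n$. Both $\theta^{t,q}$ and $z_{t-1}$ are within $\alpha\sigma_0(\Gamma_t+n)$ of $z_s$. Put

$$\omega_t=\sigma_0^2\min\{1,L\alpha(\Gamma_t+n)\}.$$

Replacing these points by $z_s$ in an inner product of two gradients changes its expectation by at most $2\omega_t$. Smoothness and $\phi_t\le1$ therefore give

$$\mathbb EF(z_{s+n})\le\mathbb EF(z_s)-\alpha\sum_t\phi_t\mathbb E\langle\nabla F(z_s),\nabla F_{i_t}(z_s)\rangle+2\alpha\sum_t\omega_t+\tfrac12nL\alpha^2\sigma_0^2 ,$$

where the sums run over the block.

Let $\epsilon_{s,n}=\sum_j|\frac1n\sum_t\phi_t\mathbf 1\{i_t=j\}-\Lambda\nu_j|$. The first sum is at least $n\Lambda\mathbb E\|\nabla F(z_s)\|^2-nG\epsilon_{s,n}$. Also, $\mathbb E\|\nabla F(z_s)\|^2\ge\mathbb E\|\nabla F(\theta^t)\|^2-2\omega_t$.

Sum over consecutive blocks, which leave at most $n$ indices uncovered, and average over the schedule:

$$\frac\Lambda T\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{F^\star}{\alpha T}+\frac{L\alpha\sigma_0^2}2+4\mathbb E\omega_0+G\,\mathbb E\epsilon_{0,n}+\frac{Gn}T .$$

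As $T\to\infty$, we have $\mathbb E\omega_0\to0$ by (7) and bounded convergence. Then let $n\to\infty$, so that $\mathbb E\epsilon_{0,n}\to0$ by the ergodic theorem. ∎

## S-II. Influence under Independent Arrivals

### A. Setup and Notation

Constants $c,C$ may change from line to line. In general they depend on $(p,S,K)$. In the small-buffer regime they depend only on $R$, and we decrease $\delta_R\le1/8$ finitely many times. In both cases $\delta\le C$. Normalize $\min_iS_i=1$, so that $1/(RK)\le w_k(B)\le R/K$ for $k\in B$.

The buffer is a first-in-first-out cache, with the known invariant law $\varpi(B)\propto\prod_{j\in B}p_j$ [18]. Indeed, the flows into and out of $B$ through misses both equal $\varpi(B)\sum_{i\notin B}p_i$. So every state is recurrent. We restrict $\varpi$ to the class of $B_0$.

The vector $\ell_0$ depends only on $B_0$ and later arrivals. Let $a_k(B)$ and $b_k(B)$ be the expected $\ell_0$-masses of $x_k$ and $y_k$ given $B_0=B$, with $b_k(B)=0$ for $k\notin B$. Then $\sum_k(a_k+b_k)=1$ and $\Lambda\nu_k=p_k\mathbb E_\varpi a_k(B^k)$. By (7),

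$$a_k(B)=\sum_{i\ne k}p_ia_k(B^i)+p_k[b_k+w_ka_k](B^k), \tag{8}$$

$$b_k(B)=\sum_{i\ne k}p_ib_k(B^i)+\sum_{i\ne k}p_i[w_ka_i](B^i). \tag{9}$$

Let $\psi_k$ be the mean-zero solution of the Poisson equation

$$\psi_k(B)=\sum_ip_i\psi_k(B^i)+p_ka_k(B^k)-\Lambda\nu_k. \tag{10}$$

It exists because the chain is finite and irreducible on the class, and the source term has mean zero.

### B. Comparing Neighboring Buffers

In this subsection $\delta\le1/8$, so $m\ge8K$. One can pass from any buffer to any other by $2K$ misses: first insert $K$ clients outside both, then insert the target list. In particular, the chain is irreducible. The path can be chosen to insert a given client $k$ at most once, and never if $k$ is not in the target.

Call $(B,B')$ an *$e$-pair* if $B$ arises from $B'$ by dropping its last client $o$ and inserting a client $e\notin B'$ at some position. For example, $(B^i,B)$ is an $i$-pair when $i\notin B$. For a real function $h$, let

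$$[h]_k=\max\{|h(B)-h(B')|:\ (B,B')\text{ is an }e\text{-pair},\ e\ne k\}.$$

We allow $k=0$, which excludes no client.

**Lemma 1.** *Suppose $h(B)=\sum_{i\ne k}p_ih(B^i)+r(B)$ for all $B$.*

*(a) Suppose that every $e$-pair with $e\ne k$ satisfies*

$$|r(B)-r(B')|\le r_0+r_1\mathbf 1\{k\text{ is among the last two clients of }B'\}.$$

*Then $[h]_k\le4Kr_0+8r_1$.*

*(b) If $k\neq0$, each $h(B)$ is within $2K\max|r-p_kh|$ of an average of values of $h$ on buffers not containing $k$.*

*Proof.* (a) Put $D(B,B')=|h(B)-h(B')|$, and apply the same arrival $i\ne k$ to both buffers.

- If $i\in B\cap B'$, the pair is unchanged.
- If $i\in\{e,o\}$, exactly one buffer has a miss, so $D$ changes by at most $[h]_k$.
- Otherwise both have a miss. The result is an $e$-pair with $e$ one place further back, or two equal buffers if $e$ was last.

The third case has probability at least $1-(K+2)\bar p\ge1/2$. Subtracting the two equations gives

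$$D(B,B')\le\max_{i\notin B\cup B'\cup\{k\}}D(B^i,B'^i)+4\bar p[h]_k+2|r(B)-r(B')|.$$

After at most $K$ iterations the buffers agree. The indicator is nonzero at most twice, since $k$ is never inserted. Thus $[h]_k\le4\delta[h]_k+2Kr_0+4r_1$, which proves (a).

(b) By the equation, $h(B)$ differs from the $p$-weighted average of $h(B^i)$ over $i\notin B\cup\{k\}$ by at most $2|r(B)-p_kh(B)|$. Iterate $K$ times. ∎

### C. Regularity and Proof of Proposition 2

**Lemma 2.** *For all $B$, all $k$ and all $i\ne k$,*

$$\frac cm\le a_k(B)\le\frac Cm,\qquad b_k(B)\le\frac Cm,\qquad|\psi_k(B)|\le\frac{CKp_k}m,$$

$$|a_k(B^i)-a_k(B)|+|\psi_k(B^i)-\psi_k(B)|\le\frac{Cp_k}m,\qquad|b_k(B^i)-b_k(B)|\le\frac C{Km}.$$

*Proof.* For general $(p,S,K)$ there are finitely many states, so only $a_k(B)>0$ needs proof. Mark $x_k$ as in S-I.A. The arrivals $k,j,k,j$ mark $x_j$: if the first $j$ evicts $k$, then $k$ returns without evicting $j$. Do this for each $j$, and then let every client arrive once more. This sequence has positive probability and marks every stored model, so $a_k(B)>0$.

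Now consider the small-buffer regime. Put

$$M=\max_{k,B}a_k(B),\qquad D_a=\max_k[a_k]_k/p_k,\qquad D_b=K\max_k[b_k]_k .$$

Lemma 1(b) applied to (9) gives $\max b_k\le2RM+2\delta\max b_k$. Hence $b_k\le CM$.

*Step 1: differences.* Consider the remainder $r$ of (9) on an $e$-pair with $e\ne k$. The terms $i\in\{e,o\}$ differ by at most $\bar pRM/K$ each. For any other $i$, the buffers $B^i,B'^i$ are equal or form an $e$-pair. Their values of $a_i$ differ by at most $\bar pD_a$. Their values of $w_k$ differ by at most $R^2/K^2$, unless $k$ is among the last two clients of $B'$, when the bound is $R/K$.

So Lemma 1(a) applies with $r_0=C(M/K^2+\bar pD_a/K)$ and $r_1=CM/K$. It gives

$$D_b\le C(M+\delta D_a).$$

In (8), the buffers $B^k,B'^k$ are equal or form an $e$-pair unless $k=o$. So we may take $r_0=Cp_k(D_b+M+\bar pD_a)/K$ and $r_1=Cp_kM$. This gives

$$D_a\le C(D_b+M+\bar pD_a).$$

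For small $\delta_R$, the two inequalities imply $D_a,D_b\le CM$.

Apply Lemma 1(b) to (8), and join buffers not containing $k$ by $2K$ misses that avoid $k$. This shows that the oscillation of $a_k$ is at most $C\delta M$. Choose $J_k$ such that $a_k(B)=S_kJ_k+O(\delta M)$ for all $B$.

*Step 2: size.* Under $\varpi$, all orderings of a set are equally likely. Given the set of clients in $B_0$, a member $j$ is therefore the last arrival with probability

$$p_j+\frac1K\sum_{i\notin B_0}p_i=\frac{1+O(\delta)}K .$$

Identity (3) says that $\mathbb E[a_k(B_0)\mathbf 1\{i_0=k\}]=\mathbb E[a_{i_0}(B_0)w_k(B_0)]$. Divide by $S_k\Pr[k\in B_0]/K$ and use $w_kS_j=S_kw_j$ for $j,k\in B_0$:

$$J_k=\sum_jP_{kj}J_j+O(\delta M),\qquad P_{kj}=\mathbb E[w_j(B_0)\mid k\in B_0].$$

The matrix $P$ is stochastic. For $j\ne k$, let $\varrho=\Pr[j\in B_0\mid k\in B_0]$. Given all other positions, one position has law $p$ conditioned to avoid them. Hence $\varrho\ge(K-1)p_j(1-\varrho)$, so $\varrho\ge Kp_j/3$. It follows that $P_{kj}\ge p_j/(3R)$, and this also holds for $j=k$.

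Thus $P$ contracts oscillation by the factor $1-1/(3R)$, and $J$ has oscillation at most $C\delta M$. So $a_k(B)=S_kJ_1+O(\delta M)$, and $M\le2RJ_1$ for small $\delta_R$. Since $\sum_k(a_k+b_k)=1$ and $\sum_kb_k\le CKM\le C\delta mM$,

$$a_k(B)=(1+O(\delta))\frac{S_k}{\sum_jS_j}. \tag{11}$$

Together with Step 1, this proves all claims on $a_k$ and $b_k$.

*Step 3: the Poisson solution.* Lemma 1(a), with no excluded client, gives $[\psi_k]_0\le CKp_k/m$. Next exclude $k$, so that the remainder in (10) is $p_k[\psi_k+a_k](B^k)-\Lambda\nu_k$. As in Step 1, we may take

$$r_0=p_k([\psi_k]_k+[a_k]_k),\qquad r_1=p_k(2[\psi_k]_0+C/m).$$

For $r_1$, note that when $k=o$ we have $B'^k=B'$, and $(B^k,B)$ is a $k$-pair. Lemma 1(a) now gives $[\psi_k]_k\le Cp_k/m$. Finally, $\psi_k$ has mean zero and oscillation at most $2K[\psi_k]_k+[\psi_k]_0\le CKp_k/m$. ∎

*Proof of Proposition 2.* The formula for $\nu$ follows from (11) and $\Lambda\nu_k=p_k\mathbb E_\varpi a_k(B^k)$.

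For $\pi$, draw a list $B^-$ of $K-1$ distinct clients with probability proportional to $\prod_{j\in B^-}p_j$. Let $Z\in[K-1,R(K-1)]$ be its total score. Then

$$\pi_k\propto p_kS_k\,\mathbb E\big[\mathbf 1\{k\notin B^-\}/(S_k+Z)\big].$$

Since $\Pr[k\in B^-]\le2\delta$, the expectation equals $\mathbb E[1/Z]$ times a factor that lies in $[c,1]$ and is $1-O(\delta+1/K)$. Normalizing gives the claim. ∎

### D. Proof of Proposition 3

*Continuity.* Iterating (8)–(9) shows that any solution $\mu=(a,b)$ in probability vectors satisfies $\mu(B)^\top=\mathbb E[\mu(B_n)^\top A_{n:0}\mid B_0=B]$. The right side tends to $\mathbb E[\ell_0^\top\mid B_0=B]$, so the solution is unique. By compactness it is continuous in $S$, and so is $\nu$.

*A fixed point.* Write $S_k=\exp(s_k)$ with $s\in[0,\Theta]^m$. By Brouwer's theorem, some $s$ equals the projection of $s+\nu^\circ-\nu(s)$ onto this cube. Suppose $\nu\ne\nu^\circ$ there. Then some client $k$ has $\nu_k>\nu_k^\circ$ and $s_k=0$, while another has log-score $\Theta$. So the clients split into a *low* group containing $k$ and a nonempty *high* group $\mathcal H$, separated by a log-score gap of at least $\Theta/m$.

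Let $w_{\mathcal H}=\sum_{j\in\mathcal H}w_j(B_0)$. Summing (3) over $\mathcal H$ gives

$$\mathbb E[\phi_0\mathbf 1\{i_0\notin\mathcal H\}w_{\mathcal H}]=\mathbb E[\phi_0\mathbf 1\{i_0\in\mathcal H\}(1-w_{\mathcal H})]\le\Lambda K\exp(-\Theta/m).$$

If a buffer $\tilde B$ contains a high client and a low client $j$, the left side is at least $\varpi(\tilde B)p_ja_j(\tilde B)/K$. So for all such $j$ and $\tilde B$,

$$a_j(\tilde B)\le C'\Lambda\exp(-\Theta/m), \tag{12}$$

where $C'$ does not depend on the scores.

*A contradiction.* Since $\Lambda\nu_k=p_k\mathbb E_\varpi a_k(B^k)$, some $B=(j_1,\dots,j_K)$ containing $k$ has $a_k(B)\ge\Lambda\nu_k^\circ$. For large $\Theta$, (12) forces all its clients to be low. Pick a high client $j_*$ and set $B'=(j_2,\dots,j_K,j_*)$, so that $B'^{j_1}=B$. Predecessors lie in the same class, because all states are recurrent. We use (8)–(9) in three cases.

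- If $k\ne j_1$, then $a_k(B')\ge p_{j_1}a_k(B)$.
- If $k=j_1$ and $w_j(B)\ge1/K$ for some $j\ne k$, then $a_j(B')\ge p_jb_j(B')\ge p_jp_ka_k(B)/K$.
- Otherwise $k=j_1$ and $w_k(B)\ge1/K$. The list $B''=(j_3,\dots,j_K,j_*,k)$ satisfies $B''^{j_2}=B'$. So $a_k(B'')\ge p_{j_2}a_k(B')\ge p_{j_2}p_ka_k(B)/K$.

In each case a quantity covered by (12) is at least $\Lambda\nu_k^\circ(\min_ip_i)^2/K$. This is impossible for large $\Theta$. ∎

## S-III. Convergence Analysis under Independent Arrivals

### A. Setup and Notation

Write $F=F_\nu$ and $\varepsilon=\alpha LH$, and assume that $\varepsilon$ is at most a small constant. Let $\|\cdot\|_2$ denote root mean square. Let $\mathcal F_t$ contain the arrivals and local jobs up to event $t$, including $\Delta_t$. In this section the virtual iterate is

$$z_t=\sum_ka_k(B_t)x_k+\sum_{k\in B_t}b_k(B_t)y_k,$$

with the models taken after event $t$. It is $\mathcal F_t$-measurable. Define

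$$v_t=\mathbb E\frac1K\sum_{k\in B_t}\|y_k-\theta^t\|^2,\qquad u_t=v_t+\mathbb E\sum_kp_k\|x_k-\theta^t\|^2,$$

$$\gamma_t=\mathbb E\|\nabla F(z_t)\|^2,\qquad d_t=\alpha^2(H\gamma_t+\Sigma^2).$$

These are finite because gradients grow at most linearly.

Lemma 2 gives $\nu_k\le Cp_k$, so (4) implies $\sum_kp_k\|\nabla F_k-\nabla F\|^2\le C\zeta^2$. Set

$$\Psi(B,\theta)=\sum_k\psi_k(B)\big(\nabla F_k(\theta)-\nabla F(\theta)\big).$$

By Lemma 2, $\Psi$ is $CL$-Lipschitz in $\theta$, and

$$\|\Psi\|\le\frac{CK\zeta}m,\qquad\sum_ip_i\|\Psi(B^i,\theta)-\Psi(B,\theta)\|^2\le\frac{C\zeta^2}{m^2}. \tag{13}$$

In the second bound, the term $k=i$ is controlled by $|\psi_i|\le C/m$. Equation (10) gives

$$\sum_ip_ia_i(B^i)\nabla F_i(\theta)=\lambda(B)\nabla F(\theta)+\Psi(B,\theta)-\sum_ip_i\Psi(B^i,\theta), \tag{14}$$

where $\lambda(B)=\sum_ip_ia_i(B^i)\in[c/m,C/m]$.

### B. Perturbed-Iterate Estimates

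Unprimed symbols refer to time $t$ and primed symbols to time $t+1$. Put $i=i_{t+1}$ and $a'=a_i(B^i)$.

**Lemma 3.**

*(a) $\|\theta'-\theta\|_2^2\le Cu$ and $\|z-\theta\|_2^2\le CHu$.*

*(b) $\Delta'=\alpha\nabla F_i(z)+\xi+\chi$, where $\mathbb E[\xi\mid\mathcal F_t,i]=0$ and $\|\chi\|_2^2\le C\alpha^2L^2(Hu+d)$. Moreover, $\|\Delta'\|_2^2\le C(d+\varepsilon^2u)$.*

*(c) $z'-z=N-a'\Delta'$, where $\mathbb E[N\mid\mathcal F_t]=0$. Moreover, $\|z'-z\|_2^2\le C(u+d)/m^2$.*

*Proof.* (a) Jensen's inequality gives

$$\|\theta'-\theta\|^2\le\|x_i-\theta\|^2+\frac RK\sum_{k\in B}\|y_k-\theta\|^2 .$$

The second bound follows from Cauchy–Schwarz, using $\sum_ka_k^2/p_k\le CH$ and $b_k\le C/K$.

(b) Let $\xi$ be the step-weighted sum of the gradient noises. Then $\chi=\sum_q\eta_q(\nabla F_i(\theta^{t+1,q})-\nabla F_i(z))$. The quantity $\varrho=\max_q\|\theta^{t+1,q}-z\|_2$ satisfies

$$\varrho\le\|\theta'-z\|_2+\alpha\|\nabla F_i(z)\|_2+\sqrt\beta\,\sigma_\ell+\alpha L\varrho .$$

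Since $i$ is independent of $z$, we have $\|\nabla F_i(z)\|_2^2\le C(\gamma+\zeta^2)$. With $\alpha L\le1/2$, this gives $\varrho^2\le C(Hu+d)$. Both bounds follow from $\|\chi\|_2\le\alpha L\varrho$ and $\|\xi\|_2^2\le\beta\sigma_\ell^2$.

(c) The vector $N=z'-z+a'\Delta'$ is a linear combination of the models at time $t$. The bounds in the following table come from Lemma 2.

| Model | Coefficient | Absolute bound |
|---|---|---|
| $x_k$, $k\ne i$ | $a_k(B^i)-a_k(B)$ | $Cp_k/m$ |
| $x_i$ | $[b_i+w_ia_i](B^i)-a_i(B)$ | $C/m$ |
| $y_k$, $k\in B\setminus\{i\}$ | $[b_k+w_ka_i](B^i)-b_k(B)$ | $C/(Km)$ |
| $y_i$, if $i\in B$ | $-b_i(B)$ | $C/m$ |

By (8)–(9), the coefficient of each model has mean zero over $i$. The coefficients also sum to zero for each $i$, so we may center every model at $\theta$. Cauchy–Schwarz and $\bar p\le C/K$ then give $\|N\|_2^2\le Cu/m^2$. Combine this with (b). ∎

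### C. Bounding Staleness and Drift

The next lemma takes the place of the drift assumption of [1]. Put $\mathcal U=\sum_{t<T}u_t$ and $\mathcal D=\sum_{t<T}d_t$.

**Lemma 4.** *If $T\ge K$, then $\mathcal U\le C\mathcal D$.*

*Proof.* Continue the process after time $T$ with $\Delta_t=0$, and put $\mathcal V=\sum_{t\ge0}v_t$.

*Step 1: averaging dissipates disagreement.* Let

$$W=\sum_ka_k(B)\|x_k-z\|^2+\sum_{k\in B}b_k(B)\|y_k-z\|^2 .$$

Centering $W'$ at $z$ instead of $z'$ can only increase it. Also,

$$\|\theta'-z\|^2=\sum_kw_k(B')\|y'_k-z\|^2-\sum_kw_k(B')\|y'_k-\theta'\|^2 .$$

Apply (8)–(9) to the squared distances from $z$. Since $a'\ge c/m$ and buffered weights are at least $c/K$,

$$\mathbb EW'\le\mathbb EW-\frac cmv'+\mathbb E[a'\|\Delta'\|^2]-2\mathbb E[a'\langle\theta'-z,\Delta'\rangle]. \tag{15}$$

For $t<T$, insert Lemma 3(b) into the last term. The noise $\xi$ contributes zero, and $\chi$ contributes at most $C\varepsilon(u+d)/m$.

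For the part $\alpha\nabla F_i(z)$, put $\bar x=\sum_kp_kx_k$ and $Y=\bar x-z$, so that $\theta'-z=(\theta'-\bar x)+Y$. We have $\|\theta'-\bar x\|_2^2\le Cu$ and $\|Y\|_2^2\le CHu$. The vector $\theta'-\bar x$ contributes at most $C\sqrt{ud}/m$. Since $Y$ is $\mathcal F_t$-measurable, (14) applies to its contribution. The term with $\lambda(B)$ is at most $C\alpha\sqrt{Hu\gamma}/m\le C\sqrt{ud}/m$.

What remains is $-2\alpha\mathbb E\langle Y,\Psi(B,z)-\Psi(B',z)\rangle$. With $\Phi=2\alpha\mathbb E\langle Y,\Psi(B,z)\rangle$, it equals

$$\Phi'-\Phi-2\alpha\mathbb E\langle Y'-Y,\Psi(B',z')\rangle-2\alpha\mathbb E\langle Y,\Psi(B',z')-\Psi(B',z)\rangle .$$

Only one pending model changes and $1/m\le\bar p$, so $\|Y'-Y\|_2\le C\bar p\sqrt{u+d}$. By (13), the first expectation term is at most $C\delta\sqrt{d(u+d)}/m$. By Lemma 3(c), the second is at most $C\varepsilon(u+d)/m$. Altogether,

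$$\mathbb EW'-\Phi'\le\mathbb EW-\Phi-\frac cmv'+\frac Cm\big(d+\varepsilon u+\sqrt{ud}\big). \tag{16}$$

Initially $W_0=\Phi_0=v_0=0$. We also have $\|Y\|^2\le\sum_kp_k\|x_k-z\|^2\le Cm\bar pW$. So (13) and $T\ge K$ give

$$|\Phi_T|\le\tfrac12\mathbb EW_T+C\delta K\alpha^2\zeta^2/m\le\tfrac12\mathbb EW_T+C\mathcal D/m .$$

After time $T$, (15) gives $\sum_{t>T}v_t\le Cm\,\mathbb EW_T$. Summing (16) over $t<T$ therefore yields

$$\mathcal V\le C\big(\mathcal D+\varepsilon\mathcal U+\sqrt{\mathcal U\mathcal D}\big). \tag{17}$$

*Step 2: the buffer detects disagreement among pending models.* We claim that

$$\mathcal U\le C\mathcal V+C\sum_{t=1}^T\|\Delta_t\|_2^2. \tag{18}$$

For general $(p,S,K)$, the next buffer contains $x_i$ and at least one unchanged entry. The triangle inequality through that entry gives $u_t\le4K(v_t+v_{t+1})$, which suffices. In the small-buffer regime we must avoid the factor $K$, and we treat two groups of clients separately.

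*Clients outside the buffer.* Let $n=\lfloor K/2\rfloor\ge K/3$, and let $E_t$ consist of the first $n$ clients of $B_t$. Suppose $i\notin B_t$ arrives at time $t+1$, and let $j\in E_t$. Both entries stay unchanged in the buffers at times $t+1,\dots,t+n$, unless $i$ or $j$ arrives again in that period. This exception has conditional probability at most $2n\bar p\le1/2$.

A pair of entries in a given buffer is counted at most once in this way, namely for the arrival of its more recent entry. The expected sum of squared distances over all pairs in the buffer at time $s$ is at most $K^2v_s$. Hence

$$\frac n2\sum_t\mathbb E\sum_{i\notin B_t}p_i\sum_{j\in E_t}\|x_i-y_j\|^2\le K^2\mathcal V .$$

Since $\|x_i-\theta^t\|^2\le\frac2n\sum_{j\in E_t}(\|x_i-y_j\|^2+\|y_j-\theta^t\|^2)$, these clients contribute at most $C\mathcal V$ to $\mathcal U$.

*Clients inside the buffer.* They contribute at most

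$$2\delta\mathcal V+2\bar p\sum_{t<T}\mathbb E\sum_{k\in B_t}\|x_k-y_k\|^2 .$$

The difference $x_k-y_k$ is zero until $k$ first arrives. An arrival at time $s$ sets it to a vector of mean square at most $C(u_{s-1}+\|\Delta_s\|_2^2)$. That vector survives at most $K$ further misses, which take at most $2K$ events in conditional expectation. So the second term is at most $C\delta(\mathcal U+\sum_{s\le T}\|\Delta_s\|_2^2)$. For small $\delta_R$ we absorb $C\delta\,\mathcal U$, which proves (18).

Finally, (17), (18) and Lemma 3(b) give $\mathcal U\le C(\mathcal D+\varepsilon\mathcal U+\sqrt{\mathcal U\mathcal D})$. For small $\varepsilon$, this implies $\mathcal U\le C\mathcal D$. ∎

### D. Per-Step Inequality and Telescoping

We now prove Theorem 2. Put $\hat z_t=z_t-\alpha\Psi(B_t,z_t)$. By Lemma 3 and (14),

$$\mathbb E[\hat z'-\hat z\mid\mathcal F_t]=-\alpha\lambda(B)\nabla F(z)-\mathbb E\big[a'\chi+\alpha\big(\Psi(B',z')-\Psi(B',z)\big)\mid\mathcal F_t\big].$$

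The last term has root mean square at most $C\alpha L\sqrt{Hu+d}/m$. By (13) and Lemma 3(c),

$$\|\hat z'-\hat z\|_2^2\le\frac{C(u+d)}{m^2},\qquad\|\nabla F(\hat z)-\nabla F(z)\|\le CL\alpha\zeta\le CL\sqrt d .$$

Smoothness and Young's inequality now give

$$\mathbb EF(\hat z_{t+1})\le\mathbb EF(\hat z_t)-\frac{c\alpha}m\gamma_t+C\Big(\frac{\alpha L^2H}m+\frac L{m^2}\Big)(u_t+d_t).$$

Since $\|\nabla F(\theta^0)\|^2\le2LF^\star$, (13) also gives

$$F(\hat z_0)-\inf F\le2F^\star+CL\alpha^2\zeta^2K^2/m^2 .$$

Sum over $t<T$, and use Lemma 4 and $T\ge K^2$:

$$\sum_{t<T}\gamma_t\le\frac{CmF^\star}\alpha+CT\Big(\frac{L\alpha}m+L^2\alpha^2H\Big)\Sigma^2+C\Big(\varepsilon^2+\frac\varepsilon m\Big)\sum_{t<T}\gamma_t .$$

For small $\varepsilon$, the last term is absorbed into the left side. Lemmas 3(a) and 4 transfer the bound to the actual iterates:

$$\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|^2\le2\sum_{t<T}\gamma_t+CL^2H\,\mathcal U\le C\sum_{t<T}\gamma_t+CTL^2\alpha^2H\Sigma^2 .$$

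Dividing by $T$ proves (5). ∎
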